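# METRIC BOTTLENECK TOURS WITH POLYLOGARITHMIC RECOURSE: THE BEST PERFORMANCE BOUND IS 3

Claude

*Autonomous unpublished manuscript*

We study the Bottleneck Traveling Salesman Problem under the triangle inequality when the data change by one cost or one city at a time and the tour should change in few edges. The static performance bound 2 does not survive. With $n$ cities, any deterministic algorithm that stays below three times the optimum can be forced to change $\Omega(\sqrt n)$ edges per update. Unless P = NP, no such algorithm running in polynomial time can average $O(n^{1-\varepsilon})$ changes. Bound 3, however, is attained in polynomial time, with $O(\log n)$ changes per cost update and $O(\log^3 n)$ amortized changes per city update.

*Graphs, traveling salesman, bottleneck, recourse, lower bounds*

## 1. Introduction

Let $V$ be a set of at least three cities with positive symmetric costs $c_{ij}$ that satisfy the triangle inequality. A *tour* is the edge set $H$ of a hamiltonian cycle on $V$, and its *value* is $\beta(H)=\max_{(i,j)\in H}c_{ij}$. The *Bottleneck Traveling Salesman Problem* (BTSP) is

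$$\beta^*=\min\{\beta(H): H\text{ is a tour}\}.$$

Parker and Rardin [10] gave a polynomial-time algorithm with performance bound 2 and showed that no smaller bound is possible unless P = NP (see also Hochbaum and Shmoys [7]). Their algorithm finds the least $\beta_{BB}$ for which the edges of cost at most $\beta_{BB}$ form a biconnected spanning subgraph. It then uses Fleischner's theorem [3] to trace a tour in the square of that subgraph, a step that can now be done in linear time [1]. The weaker bound 3 follows from Sekanina's theorem [12] that the cube of a tree is hamiltonian.

We ask whether the gain from 3 to 2 can be kept when a tour is revised as the data change. A *cost update* alters one $c_{ij}$. A *city update* deletes a city or inserts a new one with its costs. Every instance in the sequence satisfies the hypotheses above and has at most $n$ cities, where $n$ is given.

An algorithm holds a tour $H_0$ for the initial instance and produces $H_t$ after seeing update $t$. The *recourse* of that update is the size of the symmetric difference $H_{t-1}\triangle H_t$. The algorithm has *amortized recourse* $r(n)$ if the first $\tau$ updates always have total recourse at most $\tau r(n)+\pi(n)$, for a fixed polynomial $\pi$. It *beats* 3 if every tour it holds has value strictly less than three times the current optimum.

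For the minisum problem, Megow, Skutella, Verschae and Wiese [9] maintain a tour within $2+\varepsilon$ of optimal under insertions, with constant amortized recourse. Their shortcuts may span many tree edges, so they do not bound the bottleneck. Constant bounds with constant recourse are also known under insertions and deletions for Steiner trees [5] and for the $k$-center problem [8]. We have found no earlier recourse bounds for (BTSP).

Our main result is that 3 is the exact threshold for both kinds of update. Section 2 gives unconditional lower bounds for algorithms that beat 3. Section 3 describes an algorithm with bound 3 and polylogarithmic recourse. Section 4 analyzes it and shows that, unless P = NP, a deterministic polynomial-time algorithm needs nearly linear recourse to beat 3.

## 2. Performance bounds below 3

The examples rest on parity. A tour with short edges traces a closed walk in an underlying graph, and changing the parity of that walk around a long cycle is expensive. An algorithm with small recourse can therefore be forced to use every edge an even number of times. Below value 3, such tours are very rigid.

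### 2.1. Networks and switches

A *network* is a simple graph of maximum degree 3 whose edges have length 1 or 1/2 and whose cycles all have length at least 12. It defines an instance on its vertices by

$$c_{ij}=\min\{d(i,j),6\},$$

where $d$ is shortest-path distance. If $c_{ij}<6$, exactly one path of length less than 6 joins $i$ and $j$. We call it the *route* of $(i,j)$.

One device handles both kinds of update. For cost updates, a *switch* is a single edge. For city updates, it is a path of length 6 whose inner vertices have degree 2. *Opening* a switch $P$ in a network $G$ deletes its edges and inner vertices, leaving a network $G-P$. *Closing* it restores them.

**Lemma 1.** *A switch can be opened or closed by $O(1)$ updates, with the triangle inequality holding throughout.*

**Proof.** For city updates, delete or insert the at most eleven inner vertices one at a time. A path that joins two other vertices through the switch has length at least 6, so no other cost changes.

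For cost updates, let $c$ and $c'\le c$ be the costs with the switch open and closed. They differ only on pairs of vertices within distance 6 of the switch, and there are $O(1)$ such pairs. For $\theta=6,\frac{11}2,\dots,\frac12$ put

$$c^\theta=\max\{c',\min\{c,\theta\}\}.$$

Each $c^\theta$ satisfies the triangle inequality, $c^6=c$, and $c^{1/2}=c'$. In passing from $c^\theta$ to $c^{\theta-1/2}$, some entries fall from $\theta$ to $\theta-\frac12$. Lower them one at a time.

Consider an inequality $x_{ij}\le x_{ik}+x_{kj}$ for an intermediate array $x$. If $x_{ij}=c^{\theta-1/2}_{ij}$, it holds because $x\ge c^{\theta-1/2}$. Otherwise $x_{ij}=\theta$. If an entry on the right has been lowered, the right side is at least $(\theta-\frac12)+\frac12$. If neither has, the inequality is one of those for $c^\theta$. Reversing the sequence opens the switch. □

### 2.2. Even tours

Fix an integer $\ell\ge12$. A *thread* is a path of $\ell$ unit edges whose inner vertices have degree 2. A *probed network* is a network with designated, internally disjoint threads and designated switches, called *probes*, such that

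- every cycle has length at least $\ell$ and contains a probe;
- every designated thread has a probe in its middle.

From now on, "thread" means a designated thread. A *round* opens and recloses each probe in turn.

For a tour $H$ of value less than 6, let $\mu_H(e)$ be the number of its routes that contain the network edge $e$. Let $X(H)$ be the set of edges with $\mu_H(e)$ odd. The routes form a closed walk, so all degrees in $X(H)$ are even. We call $H$ *even* if $\beta(H)<3$ and $X(H)=\emptyset$.

**Lemma 2.** *Let $G$ be a probed network. Suppose a stretch of updates contains a round on $G$ in which the tour held at each $G-P$ has value less than 6. If the stretch has total recourse less than $\ell/6$, then every tour of value less than 3 held at $G$ during the stretch is even.*

**Proof.** Let $H$ be such a tour with $X(H)\ne\emptyset$. Then $X(H)$ contains a cycle, and hence a probe $P$. Let $H'$ be the tour held at $G-P$. Its routes are also routes in $G$, and they avoid the edges of $P$. Thus $X(H)\triangle X(H')$ is nonempty with all degrees even, so it contains a cycle.

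Each edge of this cycle lies on the route of some member of $H\triangle H'$. The cycle has length at least $\ell$ and routes have length less than 6, so $|H\triangle H'|\ge\ell/6$. But the total recourse of the stretch is at least $|H\triangle H'|$. □

Call an ordering of all the cities a *unit ordering* if consecutive cities have cost at most 1.

**Lemma 3.** *An instance with a unit ordering has $\beta^*\le2$. If a probed network $G$ has $\beta^*\le1$ and $P$ is the probe of a thread, then $G-P$ has a unit ordering.*

**Proof.** For the first claim, visit the odd positions in increasing order and then the even positions in decreasing order.

For the second, take a tour of $G$ with value at most 1. Under cost updates, the only edge of this tour whose cost can rise is $P$ itself. Under city updates, each inner vertex of $P$ has just two cities within cost 1, so $P$ is a subpath of the tour. In both cases the rest of the tour gives a unit ordering. □

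Now let $H$ be even, and let its *support* $S$ consist of the edges with $\mu_H(e)>0$. This is a connected spanning subgraph. A thread is *intact* if all its edges are in $S$ and neither end is a leaf of $S$. A vertex of degree 3 in the network is *exposed* if it is at most two edges away from an end of an edge of length 1/2.

Harary and Schwenk [6] showed that a tree has a hamiltonian square only if it is a caterpillar. The next lemma is a local form of that obstruction.

**Lemma 4.** *Let $H$ be an even tour of a probed network with $f$ exposed vertices.*

(a) *At most $f+2$ threads are not intact.*

(b) *If $v$ is not exposed, and $v$ and each of its neighbors lie on intact threads, then $v$ has degree 2 in $S$.*

**Proof.** Call a vertex a *fork* if it has three neighbors in $S$, none of them a leaf of $S$. We first show that every fork is exposed.

Suppose $v$ is an unexposed fork. Let $u$ be a neighbor of $v$, with degree $g\in\{2,3\}$ in $S$. Each edge of $S$ at $u$ lies on at least two routes, and exactly two routes end at $u$. Hence at least $g-1$ routes have $u$ as an inner vertex.

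Each of these routes has exactly two edges. Otherwise it would contain three consecutive edges with $u$ as an inner vertex. These would be unit edges, since $v$ is not exposed, contrary to $\beta(H)<3$.

Distinct tour edges have distinct routes. The number of two-edge paths of $S$ centered at $u$ and avoiding $v$ is $\binom{g-1}{2}=g-2$. So some route starts at $v$ and passes through $u$. This holds for all three choices of $u$, giving $v$ three tour edges, a contradiction.

Part (b) follows, because no vertex of an intact thread is a leaf of $S$.

For (a), delete the leaves of $S$ to obtain a connected graph $S'$. Its vertices of degree 3 are the forks, so it has at most $f+2$ vertices of degree 1. It suffices to find such a vertex inside each thread $x_0,\dots,x_\ell$ that is not intact.

If all edges of the thread are in $S$ and, say, $x_0$ is a leaf, take $x_1$. Otherwise exactly one edge of the thread is missing, since $S$ is connected. By symmetry we may suppose that it is $x_{i-1}x_i$ with $i\le\ell-3$. Then $x_{i+1}$ has degree 1 in $S'$. □

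### 2.3. Two examples

The tour of Parker and Rardin has value at most $2\beta_{BB}$. Our first example therefore applies to every implementation of their algorithm.

**Theorem 1.** *For either kind of update and all large $n$, there is an infinite update sequence on which any choice of tours with values below $3\beta_{BB}$ has average recourse $\Omega(n)$.*

**Proof.** Replace each edge of $K_{3,3}$ by a thread, with $\ell=\Theta(n)$, to obtain a probed network $G$. It has no exposed vertices. If it had an even tour, Lemma 4(a) would leave some branch vertex with three intact threads, contrary to Lemma 4(b).

The network $G$ is biconnected, so it has $\beta_{BB}=1$. Each $G-P$ is connected, so its square is biconnected and it has $\beta_{BB}\le2$. By Lemma 2, every round has recourse at least $\ell/6$. A round takes $O(1)$ updates, and we repeat it indefinitely. □

A lower bound against the true optimum needs hamiltonian networks. These do have even tours, so we use two similar networks whose even tours are far apart.

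**Theorem 2.** *The following hold for either kind of update, with no restriction on running time.*

(a) *Every deterministic algorithm that beats 3 has amortized recourse $\Omega(\sqrt n)$.*

(b) *For all large $n$ there is a fixed infinite update sequence on which any choice of tours with values below $3\beta^*$ has average recourse $\Omega(n^{1/3})$, even if the sequence is known in advance.*

**Proof.** Let $m\ge13$ be odd and $\ell\ge m$. All edges will have unit length. A *ladder* consists of

- two paths $u_1,\dots,u_m$ and $w_1,\dots,w_m$;
- a thread, called a *rung*, from $u_i$ to $w_i$ for each $i$;
- a vertex $a$ joined by switches to $u_1$ and $w_1$, and a vertex $b$ joined by switches to $u_m$ and $w_m$.

Arrange five ladders in a ring, joining $b$ of each to $a$ of the next by a thread. The resulting network $\Gamma$ has $\Theta(m\ell)$ vertices.

Obtain $A$ from $\Gamma$ by opening the switches $aw_1$ and $u_mb$ in every ladder. Obtain $B$ by opening $au_1$ and $w_mb$ instead. By Lemma 1, a move between $A$ and $B$ takes $O(1)$ updates. Every cycle of $A$ or $B$ contains a thread, so both are probed networks, with one probe per thread.

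Both networks are hamiltonian, since each ladder can be traversed from $a$ to $b$ by taking its rungs in order and in alternating directions. Hence an algorithm that beats 3 has value below 3 at $A$ and at $B$. By Lemma 3, it has value below 6 when one probe of either is open.

We claim that even tours $H_A$ of $A$ and $H_B$ of $B$ satisfy

$$|H_A\triangle H_B|\ge (m-1)/2.\tag{1}$$

By Lemma 4(a), some ladder has all its rungs intact for both tours. By Lemma 4(b), each support contains alternate edges of the path $u_1,\dots,u_m$ in that ladder. In $B$ the vertex $u_1$ has degree 2, so $u_1u_2$ is in the support of $H_B$. In $A$ the vertex $u_m$ has degree 2, so $u_{m-1}u_m$ is in the support of $H_A$.

Since $m$ is odd, each of the $m-1$ edges of the path is in exactly one of the two supports. Routes are unique in $\Gamma$, so each of these edges lies on the route of a member of $H_A\triangle H_B$. Such routes have at most two edges, which proves (1).

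(a) Take $\ell=m=\Theta(\sqrt n)$ and start at $A$. If the algorithm's tour $H$ is not even, open and reclose a probe contained in $X(H)$. As in the proof of Lemma 2, this causes recourse at least $\ell/6$.

If $H$ is even, move to $B$. If the tour there is even, (1) applies. If it is not, open and reclose a probe as before. Then return to $A$. In every case $O(1)$ updates cause recourse $\Omega(m)$, and the procedure can be repeated indefinitely.

(b) Take $\ell=m^2$ and $m=\Theta(n^{1/3})$. Repeat a period consisting of a round on $A$, a move to $B$, a round on $B$, a move to $A$, and $m$ further trips to $B$ and back. A period has $O(m)$ updates. If its recourse is below $\ell/6$, Lemma 2 makes all its tours at $A$ and $B$ even, and (1) applies to every trip. Either way, the period has recourse $\Omega(m^2)$. □

## 3. An algorithm

We attain bound 3 by keeping a tour in the cube of a spanning tree. This requires a tour that changes little when the tree does, and a tree that changes little when the data do.

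### 3.1. Hamiltonian cycles in the cubes of trees

Let $T$ be a rooted tree with between 3 and $n$ vertices. Following Sleator and Tarjan [13], call the edge from a vertex to its parent *solid* if the subtree of the vertex contains more than half of the subtree of the parent. Otherwise call it *dashed*. Each vertex has at most one solid edge to a child. Each path from the root has at most $\log_2n$ dashed edges.

The *main* edges at $v$ are its parent edge and its solid child edge, when these exist. Its dashed child edges are its *side* edges. A *layout* of $T$ specifies at each vertex

- an ordered list of the side edges;
- a placement of the main edges in two slots, *front* and *back*, with at most one edge per slot and with a dashed parent edge always in front.

A layout defines an auxiliary graph $Z$, whose edges we call *links*. Its nodes are the vertices of $T$ and two *markers* $[e,u]$, $[e,v]$ for each tree edge $e=uv$. The following links are made at each vertex $v$.

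(i) If a slot holds $e=vw$, link $v$ to $[e,v]$ and call $[e,w]$ the *terminal* of that slot. The terminal of an empty slot is $v$.

(ii) Let the side edges be $e_1=vx_1,\dots,e_s=vx_s$, in order. Link the front terminal to $[e_1,x_1]$, link $[e_i,v]$ to $[e_{i+1},x_{i+1}]$ for $i<s$, and link $[e_s,v]$ to the back terminal. If $s=0$, link the two terminals to each other.

**Lemma 5.** *The graph $Z$ is a single cycle. Suppressing its markers gives a tour in which consecutive vertices are at most three edges apart in $T$.*

**Proof.** Temporarily join the two markers of each tree edge. The links made at $v$, with the temporary edges of the tree edges at $v$, form one cycle through $v$ and all markers of those edges.

Now process the tree edges one at a time. Since $T$ is a tree, the two current cycles containing the markers of $e$ are distinct and share only these markers and their temporary edge. Deleting that edge merges them. The final cycle is $Z$.

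Each marker of $uv$ has one link made at $u$ and one made at $v$. So a segment of $Z$ that joins two vertices through $g$ markers gives a walk of $g$ edges in $T$. It remains to show that $g\le3$.

Call a marker *anchored* if it is linked to a vertex of $T$. By (i), $[e,x]$ is anchored whenever $e$ is main at $x$. In (ii), therefore, every $[e_i,x_i]$ is anchored. The back terminal is either $v$ or a marker of a solid edge, and both markers of a solid edge are anchored. Thus every link has an end that is a vertex of $T$ or an anchored marker. Among four consecutive markers, the link between the middle two would have no such end. □

**Lemma 6.** *Let $T$ and $T'$ be rooted trees, each with between 3 and $n$ vertices, whose edge sets have symmetric difference of size $\delta$. Their roots and vertex sets may differ. From any layout of $T$ one can compute in polynomial time a layout of $T'$ such that the two tours differ in $O((\delta+1)\log n)$ edges.*

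**Proof.** The *type* of an edge records whether it is solid or dashed and, if dashed, which end is the parent. The type determines at which ends the edge is main. Call an edge *changed* if it belongs to only one tree or has different types in the two. We first count the changed edges.

Let $W$ consist of both roots and the ends of all edges that belong to only one tree, so that $|W|\le2\delta+2$. Call a vertex *quiet* in a tree if its subtree avoids $W$. All vertices of such a subtree have the same incident edges in the other tree, and none is its root. So a quiet vertex has the same parent and subtree in both trees, and is quiet in both.

The remaining vertices form subtrees $U$ of $T$ and $U'$ of $T'$. Each is a union of at most $|W|$ paths from the root, and so has at most $|W|\log_2n$ dashed edges.

Consider a changed edge common to both trees. If neither end is quiet, it is a dashed edge of $U$ or of $U'$. Otherwise it joins a quiet vertex to its parent $v$ and is solid in exactly one tree, say $T$. Then $v$ is not quiet, and $v$ determines the edge. Moreover, $v$ either has no child in $U$ or has a dashed child edge in $U$. There are at most $|W|(1+\log_2n)$ such vertices in each tree. Hence $O((\delta+1)\log n)$ edges are changed.

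Remove the changed edges from the lists, and append each changed side edge of $T'$ to the appropriate list. Refill the slots at the ends of changed edges. The result is a layout of $T'$, and $O(1)$ links are altered per changed edge.

A tour edge present in only one tour corresponds to a segment of its auxiliary cycle containing an altered link. Different edges of one tour have link-disjoint segments, and the bound follows. □

### 3.2. Spanning trees of low degree

Deleting a city of high degree can alter most of a minimum spanning tree. For city updates we therefore keep degrees small, using the following result.

**Lemma 7** (Fürer and Raghavachari [4]). *In a connected graph one can find, in polynomial time, a spanning tree whose maximum degree is at most one more than the least possible.* □

Let $V_t$ and $\beta_t^*$ be the city set and the optimum after $t$ city updates.

**Lemma 8.** *Given the instance at time $t$ and an integer $1\le k\le n$, one can find in polynomial time a spanning forest $L(t,k)$ of $V_t$ with maximum degree at most 3 and fewer than $2k$ components. Whatever city updates follow, its edges cost at most $\beta_s^*$ for all $t\le s<t+k$.*

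**Proof.** For a threshold $\lambda$, form the graph on $V_t$ with the edges of cost at most $\lambda$, and add $k-1$ new vertices adjacent to all vertices. Try $\lambda=0$ and then the costs in increasing order. Stop when the graph is connected and Lemma 7 returns a tree of maximum degree at most 3. Deleting the new vertices leaves a forest with at most $1+2(k-1)$ components.

Fix $s$ with $t\le s<t+k$. From an optimal tour at time $s$, delete the cities outside $V_t$, or one edge if there are none. Add the cities of $V_t\setminus V_s$ as singletons. This partitions $V_t$ into at most $|V_t\triangle V_s|+1\le k$ paths whose edges cost at most $\beta_s^*$.

The new vertices join these paths into a hamiltonian path. By Lemma 7, the search stops at some $\lambda\le\beta_s^*$. □

We combine these forests on a binary rebuilding schedule, an idea going back to Bentley and Saxe [2]. Let $h=\lceil\log_2n\rceil$. The procedure keeps forests $F_h,\dots,F_0$.

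**Algorithm LF** (*time $t=0,1,2,\dots$*)

*Step 0: Reset.* If $2^h$ divides $t$, let $F_h$ be the edgeless forest on $V_t$.

*Step 1: Rebuilding.* For $j=h-1,\dots,0$, if $2^j$ divides $t$, rebuild $F_j$ as follows. Copy $F_{j+1}$, delete the cities that have left, and add those that have arrived as isolated vertices. Then add edges of $L(t,2^j)$ one at a time, skipping those that would close a cycle.

*Step 2: Tree.* Return $T_t=F_0$. □

**Lemma 9.** *$T_t$ is a spanning tree of $V_t$ whose edges cost at most $\beta_t^*$. For every $\tau$,*

$$\sum_{t=1}^{\tau}|T_{t-1}\triangle T_t|=O(\tau\log^2n).$$

**Proof.** Downward induction on $j$ gives three properties of $F_j$. Its maximum degree is at most $3(h-j)$. It has fewer than $2^{j+1}$ components. Its edges cost at most $\beta_s^*$ at every time $s$ from its construction until just before its next rebuilding. The last property uses Lemma 8 and the fact that this interval lies within the corresponding interval for $F_{j+1}$. Taking $j=0$ proves the first assertion.

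When $F_j$ is rebuilt, $F_{j+1}$ is at most $2^j$ updates old. At most $3h2^j$ edges are therefore deleted from the copy. It then has fewer than $2^{j+2}+3h2^j$ components, which bounds the number of edges added. Thus $|F_j\triangle F_{j+1}|=O(h2^j)$.

Let $i\le h$ be largest such that $2^i$ divides $t$. If $i<h$, both $T_{t-1}$ and $T_t$ derive from the same $F_{i+1}$, so they differ in $O(h2^i)$ edges. If $i=h$, that bound is trivial. Each $i$ occurs for at most $\tau/2^i$ of the times $1,\dots,\tau$, and the total is $O(\tau h^2)$. □

### 3.3. The algorithm

**Algorithm MT** (*a sequence of cost updates, or a sequence of city updates*)

*Step 1: Tree.* For cost updates, let $T_t$ be the minimum spanning tree, with ties broken by a fixed order on the edges. For city updates, obtain $T_t$ from Algorithm LF. Root $T_t$ anywhere.

*Step 2: Tour.* At $t=0$ choose any layout. Thereafter, derive a layout of $T_t$ from that of $T_{t-1}$ by Lemma 6. Return the tour $H_t$ of Lemma 5. □

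## 4. Performance bounds in polynomial time

**Theorem 3.** *For positive symmetric costs satisfying the triangle inequality, Algorithm MT takes polynomial time per update and maintains $\beta(H_t)\le3\beta_t^*$. Its recourse is $O(\log n)$ for every cost update, and its amortized recourse is $O(\log^3n)$ for city updates.*

**Proof.** The edges of $T_t$ cost at most $\beta_t^*$. For city updates this is Lemma 9. For cost updates it holds because a minimum spanning tree minimizes the largest edge cost and every tour contains a spanning tree. Lemma 5 and the triangle inequality now give the performance bound.

A change in one cost alters the minimum spanning tree by at most one exchange of edges. The recourse bounds thus follow from Lemmas 6 and 9, and the running time from Lemmas 6 and 8. □

Solving each instance afresh as in [10] gives bound 2 with recourse at most $2n$. Our final result shows that, below 3, this trivial recourse is nearly the best available in polynomial time.

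**Theorem 4.** *Let $0<\varepsilon\le1$. Unless P = NP, for neither kind of update is there a deterministic algorithm that takes polynomial time per update, beats 3, and has amortized recourse $O(n^{1-\varepsilon})$.*

**Proof.** Plesník [11] showed that it is NP-complete to decide whether a digraph $D$ with all indegrees and outdegrees at most 2 is hamiltonian. We build a probed network $G$ with two properties:

(I) If $D$ is hamiltonian, then $G$ has $\beta^*\le1$, and $G-P$ has $\beta^*\le2$ for every probe $P$.

(II) If $G$ has an even tour, then $D$ is hamiltonian.

*Construction.* Discard loops and parallel arcs. Let $\Lambda$ be the bipartite graph with vertices $x^+,x^-$ for each vertex $x$ of $D$, and an edge $x^+y^-$ for each arc $(x,y)$. Then $D$ is hamiltonian exactly when some perfect matching of $\Lambda$ forms a single cycle with the pairs $x^-x^+$.

The components of $\Lambda$ are paths and even cycles. Let the cycles be $C_1,\dots,C_k$. We may assume $k\ge1$, since otherwise $\Lambda$ has at most one perfect matching and the question is easy. Choose an edge $y_jz_j$ of each $C_j$ and a vertex $o$ of $D$.

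Form a *block* from $\Lambda$ as follows. Join $x^-$ to $x^+$ by a thread for every $x\ne o$. Replace each edge $y_jz_j$ by an edge $y_jp_j$, a thread from $p_j$ to $q_j$, and an edge $q_jz_j$, where $p_j$ and $q_j$ are new vertices.

Take $R=24k+11$ copies of the block. For each $i<R$, join $o^-$ in block $i$ to $o^+$ in block $i+1$ by a thread. Also join each $q_j$ in block $i$ to $p_j$ in block $i+1$ by an edge. All edges so far have unit length.

For each $j$ add a *cable* $K_j$, which is a path $v_0,\dots,v_{2\ell}$ with edges of length 1/2. By unit edges, join its vertex $v_0$ to $p_j$ in block 1 and its vertex $v_{2\ell-1}$ to $q_j$ in block $R$.

Finally, use $k+1$ threads to connect in series the vertex $o^-$ of block $R$, the cables $K_1,\dots,K_k$, and the vertex $o^+$ of block 1. Each cable is entered at $v_0$ and left at $v_{2\ell}$. Put a probe in the middle of every thread and every cable.

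The maximum degree is 3. There are exactly $k$ cycles containing no thread. The $j$th runs through all the blocks and returns along $v_{2\ell-1},\dots,v_0$ in $K_j$. Thus every cycle has length at least $\ell$ and contains a probe.

The exposed vertices are, for each $j$, the vertices $v_0,v_{2\ell-1}$ of $K_j$, the vertices $p_j,y_j$ of block 1, and the vertices $q_j,z_j$ of block $R$. There are $6k$ of them. The number $\sigma$ of probes is polynomial in the size of $D$ and does not depend on $\ell$. The number $n$ of vertices is at most $3\ell\sigma$.

*Proof of (I).* Let $M$ be the matching given by a hamiltonian circuit of $D$. In each block it gives a path from $o^+$ to $o^-$, which uses the thread $p_jq_j$ when $y_jz_j\in M$. This path covers the block except for the threads $p_jq_j$ with $y_jz_j\notin M$.

Follow these paths through blocks $1,\dots,R$ and return through the cables. If $y_jz_j\in M$, go straight through $K_j$. Otherwise, go from $v_0$ through the threads $p_jq_j$ of all the blocks, and continue

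$$v_{2\ell-1},v_{2\ell-3},\dots,v_1,v_2,v_4,\dots,v_{2\ell}.$$

This tour has value 1, so Lemma 3 covers the probes of threads.

Opening the probe of $K_j$ leaves two pieces $v_0,\dots,v_s$ and $v_{s'},\dots,v_{2\ell}$. If $y_jz_j\in M$, the rest of the tour is a unit ordering. Otherwise, start with $v_s,\dots,v_0$ and follow the tour to $v_{2\ell-1}$. Cover the second piece by descending through its odd indices and ascending through its even ones. Then follow the tour to the predecessor of $v_0$. This is again a unit ordering, and Lemma 3 gives (I).

*Proof of (II).* Let $S$ be the support of an even tour. By Lemma 4(a), at most $6k+2$ threads are not intact. A thread meets at most two blocks, and if it meets two they are consecutive. Since $R-2>4(6k+2)$, there is an $i$ with $1<i<R$ such that every thread meeting block $i-1$, $i$ or $i+1$ is intact.

By Lemma 4(b), every vertex of block $i$ has degree 2 in $S$. Hence every thread end in that block meets exactly one edge of $S$ outside its thread.

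Consider in this block the path $p_j,y_j,\dots,z_j,q_j$ that follows $C_j-y_jz_j$. Its edges are alternately in and out of $S$, and their number is odd. So $y_jp_j$ and $q_jz_j$ are either both in $S$ or both outside it.

Let $M$ consist of the edges of $\Lambda$ used by $S$ in block $i$, together with each $y_jz_j$ for which both of those edges are in $S$. Then $M$ is a perfect matching of $\Lambda$.

If $M$ and the pairs $x^-x^+$ formed several cycles, one would avoid $o^-o^+$. It would give a cycle of $S$ inside block $i$. All vertices of this cycle have degree 2 in $S$, so it would be a component of $S$. But $S$ is connected and spanning. Hence $D$ is hamiltonian.

*The reduction.* Suppose an algorithm as in the statement exists. Choose $C\ge1$ so that a round has at most $C\sigma$ updates and the first $\tau$ updates have recourse at most $C\tau n^{1-\varepsilon}+\pi(n)$. We may take $\pi$ to have nonnegative integer coefficients. Choose an integer $\ell$, polynomial in $\sigma$, with $\ell^\varepsilon\ge36C^2\sigma^2$. Then $\ell\ge36$ and

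$$C\sigma\cdot Cn^{1-\varepsilon}\le3C^2\sigma^2\ell^{1-\varepsilon}\le\ell/12.$$

Start the algorithm at $G$ and run $\pi(n)+1$ rounds. Accept if the tour at the start of some round is even. All of this takes polynomial time. By (II), we accept only if $D$ is hamiltonian.

Conversely, the total recourse is at most

$$(\pi(n)+1)\ell/12+\pi(n)<(\pi(n)+1)\ell/6,$$

so some round has recourse less than $\ell/6$. If $D$ is hamiltonian, (I) shows that the algorithm's tours have value below 3 at $G$ and below 6 at each $G-P$. By Lemma 2, the first tour of that round is even, and we accept. Thus P = NP. □

We have not determined the least recourse with which a deterministic algorithm of unlimited running time can beat 3. Theorem 2 places it between $\Omega(\sqrt n)$ and $O(n)$. Our examples use truncated graph distances, and the threshold for Euclidean costs also remains open.
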